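# The Price of Streaming in FAR Control with Benign-Only Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

Input filters for large language models (LLMs) must often decide in real time, using only benign examples for calibration. OSCS (Hu et al., 2026) controls their false acceptance rate (FAR) up to an excess term. We determine how far this can be improved for i.i.d. streams. We assume $\beta$-Hölder score densities, a FAR curve that crosses the target level transversally, and a known tail-separation bound of order $\kappa$. For large samples the excess can then be removed. The minimax loss of power against the best threshold has order $N^{-\kappa(1+\beta)/(2\kappa+1+\beta)}$, where $N$ is the smaller of the calibration and stream sizes. This rate is the same online and offline, and no rule attains it for two values of $\kappa$.

The cost of streaming appears in the constant. For Lipschitz densities, a known benign law and a known horizon, we find both local minimax constants exactly. This is done around instances with a monotone likelihood ratio, an attack-free benign tail and a smooth, strictly curved FAR–power trade-off. An optimal online rule with $T$ inputs asymptotically matches an optimal offline rule with $\vartheta T$ inputs, where
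$$\vartheta=\frac{\varrho(\varrho-1-\log\varrho)}{(1-\varrho)^2}<\frac12$$
and $\varrho\in(0,1)$ is an explicit ratio of curvatures.

## 1. Introduction

A common defense against backdoor triggers and jailbreak prompts is to score each input and forward only those that look benign. The FAR, the expected fraction of forwarded inputs that are malicious, measures how well such a filter protects the model.

Hu et al. (2026) showed that this quantity can be controlled on a stream without malicious examples. Their method, OSCS, estimates the score densities and the benign proportion from $n_0$ benign scores and $T$ unlabeled ones. Up to logarithms, its FAR bound exceeds the target by terms of order $n_0^{-\beta/(2\beta+1)}$ and $T^{-\tau\beta/(2\beta+1)}$, where $\tau<1$. There are also grid and truncation errors, and a multiple of $\epsilon_\lambda$, the probability that a malicious p-value exceeds $\lambda$.

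Rejecting everything gives FAR zero, so the limits of such a guarantee must involve power. This leads to two questions. The first concerns **the cost of benign-only calibration**: how much power must a valid rule give up? The second concerns **the cost of streaming**: how much of that loss is due to deciding immediately?

Both answers rest on the fact that FAR and power are expectations. Bias in the estimated benign proportion affects them at first order, while centered noise enters only through curvature. A rule should therefore accept considerable noise to remove bias. An offline rule can spread each noisy correction over all its decisions. An online rule can spread it only over those that remain, which makes late observations less useful.

Our contributions are as follows.

- **Optimal rate.** Under smoothness, transversality and $\epsilon_\lambda\le b(1-\lambda)^{1+\kappa}$, an online rule has no excess FAR for large samples, and its power loss matches a lower bound for all offline rules (Theorem 5.6). For $\beta=\kappa=1$ the rate is $N^{-1/2}$, whereas the OSCS excess bound is at least of order $N^{-1/3}$.
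- **Limits of tuning.** In the same model, adaptation to $\kappa$ is impossible, and every rate-optimal rule has large fluctuations in its realized error (Corollary 5.7).
- **Exact price of streaming.** With $\beta=1$ and a known benign law and horizon, we find the online and offline local minimax constants around smooth reference instances. Streaming always forfeits more than half of the effective sample size there (Theorem 5.8).

## 2. Related Work

**Online Selection with Error Control** The closest work is Hu et al. (2026), which proves an upper bound on FAR but no power bound or lower bound. Its decision rule is related to the local false discovery rate (lFDR) procedure of Gang et al. (2023). Ao et al. (2024) compare online and offline selection when the lFDR values are given and their running average is constrained on every path. In our problem these values must be learned, and the constraint is on an expectation. Spreading a correction over the remaining horizon is familiar from re-solving in resource allocation (Jasin & Kumar, 2012).

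**Mixture Proportion Estimation** Like OSCS, we start from the estimator of Storey (2002). Identifiability needs a purity condition (Genovese & Wasserman, 2004; Blanchard et al., 2010). Neuvial (2013) lets $\lambda\to1$ and obtains rates of essentially $N^{-\kappa/(2\kappa+1)}$, for integer $\kappa$, for the proportion and for the realized false discovery proportion. We show that expected performance has a different, faster optimal rate. Döhler & Meah (2023) study smoothed Storey estimators, and Gao & Roquain (2026) choose $\lambda$ from the data. These works are offline. In false discovery control, overestimating the proportion is conservative. For FAR it is the unsafe direction.

**Bias–Variance Lower Bounds** Our change of measure follows Low (1995), Brown & Low (1996) and Derumigny & Schmidt-Hieber (2023). Obtaining a kernel from a least favorable perturbation is also classical (Donoho & Liu, 1991). What we add is a stability inequality that makes these ideas apply to arbitrary selection rules, and the exact solution of the resulting online problem.

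## 3. Preliminaries

### 3.1. Notation

A bar denotes a time average, as in $\bar e=T^{-1}\sum_te_t$ and $\overline{e^2}=T^{-1}\sum_te_t^2$. We write $\|X\|_j=(\mathbb E|X|^j)^{1/j}$ and $N=\min(n_0,T)$. Fix $\alpha\in(0,1)$, $\beta\in(0,1]$, $\kappa>0$, $b>1$, $A\ge1$ and $R\ge2$, and put
$$I=[-R,R],\qquad p=1+\beta,\qquad \nu=\nu(\kappa)=\frac{\kappa p}{2\kappa+p}.$$

### 3.2. Attacker Framework

Scores are oriented so that small values look benign. An *instance* is a triple $P=(\pi,F_c,F_p)$. The pairs $(W_t,\delta_t)$ are i.i.d. With probability $\pi$, $\delta_t=0$ and $W_t\sim F_c$. Otherwise $\delta_t=1$ and $W_t\sim F_p$. The stream law is $F=\pi F_c+(1-\pi)F_p$.

On the benign quantile scale $u=F_c(w)$, define
$$M(u)=F(F_c^{-1}(u)),\qquad \phi(u)=1-\frac{\pi u}{M(u)}.$$
In the long run, the threshold at quantile $u$ has power $u$ and FAR $\phi(u)$.

### 3.3. Defender's Capacity and Objective

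The defender holds an independent sample $V_1,\dots,V_{n_0}\sim F_c$, may randomize, and never sees a label. Let $a_t=1$ if input $t$ is accepted and $a_t=0$ otherwise. An *offline* rule may use the whole stream to choose $a_t$. An *online* rule may use only $W_1,\dots,W_t$. Define
$$\mathrm{FAP}=\frac{\sum_ta_t\delta_t}{1\vee\sum_ta_t},\qquad \mathrm{FAR}=\mathbb E\,\mathrm{FAP},\qquad \mathrm{Reg}=u^*-\mathbb E\frac{\sum_ta_t(1-\delta_t)}{1\vee\sum_t(1-\delta_t)}.$$
Here $u^*$ is the largest power of a threshold with $\phi\le\alpha$.

## 4. Methodology

We first convert a working value of $\pi$ into a threshold, and then give two ways of choosing that value.

### 4.1. From a Proportion to a Threshold

Let $\Psi_q=qF_c-(1-\alpha)F$. The best threshold is a zero of $\Psi=\Psi_\pi$. Given $m$ benign scores and $m$ stream scores, we locate the zero of $\Psi_q$ by the recursion of Robbins & Monro (1951):
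$$x_1=0,\qquad x_{i+1}=\Pi_I\Big[x_i+\frac{4A}{i}\big(q\mathbf 1\{V_i\le x_i\}-(1-\alpha)\mathbf 1\{W_i\le x_i\}\big)\Big].\tag{1}$$
Here $\Pi_I$ is projection onto $I$. The output is $\hat w(q)=x_{m+1}$.

### 4.2. Estimating the Benign Proportion

With $V_{(k)}$ the $k$-th smallest of $m$ benign scores, Storey's estimator is
$$\hat\pi_{m,k}=\frac{m+1}{km}\sum_{i\le m}\mathbf 1\{W_i\le V_{(k)}\}.\tag{2}$$
We take $k$ smaller than the value that balances squared bias and variance.

**Algorithm 1** (margin $\mu\ge0$; no horizon needed). At time $t$:

1. Set $m=m_t=\lfloor\min(n_0,t-1)/2\rfloor$. If $m=0$, use the threshold $0$.
2. Otherwise compute $\hat\pi_{m,k}$ from the first $m$ scores of each sample, with $k=\lceil m^{2\kappa/(2\kappa+p)}\rceil$.
3. Run (1) on the next $m$ scores of each sample. Accept if $W_t\le\hat w(\hat\pi_{m,k}-\mu m^{-\nu})$.

### 4.3. Spreading Corrections over Time

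Now suppose that $F_c$ and $T$ are known, so that benign scores can be simulated. For $h,\varrho\in(0,1)$, put
$$\psi(u)=\frac{\kappa+1}{\kappa h}\big(1-(u/h)^\kappa\big)_+,\qquad \omega(s)=\frac{\varrho s}{1-(1-\varrho)s}.$$

**Algorithm 2** (parameters $h,\varrho,\mu$).

1. Set $m=\lceil T/\log T\rceil$ and $T'=T-2m$. Decide the first $2m$ inputs by Algorithm 1 with margin zero and $2m$ simulated benign scores.
2. Compute $\tilde\pi=\hat\pi_{m,k}$ from the first $m$ inputs, with $k=\lceil m^{2\kappa/(2\kappa+1)}\rceil$. Build $\hat w(\cdot)$ from the next $m$. Use a fresh benign sample for each.
3. Number the remaining inputs $j=1,\dots,T'$. Let $Y_j=\psi(F_c(W_j))$, $\omega_j=\omega(1-j/T')$ and $\Omega=\sum_j\omega_j$. Accept input $j$ if $W_j\le\hat w(q_j)$, where
$$q_j=\tilde\pi-\mu+\sum_{i<j}\frac{\omega_i}{\Omega\,(1-i/T')}\,(Y_i-\tilde\pi).\tag{3}$$

The average of the $q_j$ is $\sum_i\omega_iY_i/\Omega-\mu$, so the pilot $\tilde\pi$ cancels exactly. The *offline version* uses $q_j=\sum_iY_i/T'-\mu$ for every $j$.

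## 5. Theoretical Analysis

We state the assumptions, then the optimal rate, and finally the exact constants. All proofs are in Appendix A.

**Assumption 5.1** (Smoothness). $F_c$ and $F$ have densities $f_c$ and $f$ that are bounded by $A$ and $\beta$-Hölder with constant $A$. Each of $\pi$, $F_c(-R)$ and $\inf_If_c$ is at least $1/A$.

**Assumption 5.2** (Transversal crossing). For some $w^*$ with $|w^*|\le R-1$, we have $\Psi<0$ on $(w^*,\infty)$ and
$$\Psi(w)(w^*-w)\ge(w-w^*)^2/A\qquad(w\in I).\tag{4}$$
Thus $u^*=F_c(w^*)$. We write $D=\phi'(u^*)$.

**Assumption 5.3** (Tail separation). $F_p\le bF_c^{1+\kappa}$.

Let $\mathcal C_\kappa$ be the class of instances satisfying these three assumptions.

*Remark* 5.4. Assumption 5.3 says that $\epsilon_\lambda\le b(1-\lambda)^{1+\kappa}$ for every $\lambda$, while OSCS fixes one $\lambda$. It holds with $\kappa=\beta$ and some $b$ if the malicious p-value density is $\beta$-Hölder and vanishes at 1. Assumption 5.2 is not made by Hu et al. (2026). On the other hand, we need no moment condition and no assumption about the rule's own acceptance rate.

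The lower bounds already hold near very regular instances.

**Definition 5.5** (Reference instance). An instance $P_0$ is a *reference instance* if $F_c$ is a shifted standard logistic law with $F_c(0)=u^*$ and $\phi(u^*)=\alpha$, and:

1. $M$ is convex and $M'$ is $\beta$-Hölder on $[0,1]$.
2. $M(u)=\pi u$ on $[0,u_0]$ for some $u_0>0$, and $M(u)-\pi u<(1-\pi)bu^{1+\kappa}$ on $(0,1]$.
3. $\phi(u)\ge\alpha+D(u-u^*)+c_0|u-u^*|^p$ on $[0,1]$ for some $c_0>0$, with $\phi(0)=0$.

Condition 1 makes the likelihood ratio monotone. Condition 3 says that randomizing between thresholds is strictly harmful. When $F_c$ is known, the logistic form is only a choice of scale.

**Theorem 5.6** (Optimal rate). *There are constants $c,C,\mu,N_0>0$, depending only on the class parameters, such that for $N\ge N_0$:*

*(a) Algorithm 1 has $\mathrm{FAR}\le\alpha$ and $\mathrm{Reg}\le CN^{-\nu}$ throughout $\mathcal C_\kappa$.*

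*(b) If $A$ is large enough, every rule, online or offline, satisfies*
$$\mathcal L_\kappa:=\sup_{\mathcal C_\kappa}\max\{\mathrm{FAR}-\alpha,\ \mathrm{Reg}\}\ge cN^{-\nu}.$$

**Corollary 5.7** (Limits of tuning). *Consider a sequence of rules with $N\to\infty$. For $A$ large enough:*

*(a) Fix $\kappa'>\kappa$, with $A$ allowed to depend on $\kappa'$. If $\mathcal L_{\kappa'}=O(N^{-\nu(\kappa')})$, then for some $\varepsilon>0$ we eventually have $\sup_{\mathcal C_\kappa}\mathrm{FAR}\ge\alpha+N^{-\nu(\kappa)+\varepsilon}$.*

*(b) If $\mathcal L_\kappa=O(N^{-\nu})$, then at a fixed instance $\|\mathrm{FAP}-\alpha\|_p\ge c'N^{-\kappa/(2\kappa+p)}$ eventually, for some $c'>0$.*

For the exact constants, take $\beta=1$ and a reference instance $P_0$ whose $M$ is twice continuously differentiable near $u^*$. At $P_0$, define
$$H_0=\phi''(u^*),\qquad H_1=H_0+\frac{2DM'(u^*)}{M(u^*)},\qquad\varrho=\frac{H_0}{H_1},\qquad K=\frac{b(1+\kappa)(1-\pi)}{\pi},$$
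$$\mathcal R(n)=\frac{(1-\alpha)(\kappa+1)}{(2\kappa+1)D}\,K^{\frac1{\kappa+1}}\left(\frac{(\kappa+1)(1-\alpha)H_0}{\kappa\pi D^2\,n}\right)^{\frac{\kappa}{\kappa+1}}.\tag{5}$$
Condition 3 gives $D,H_0>0$, so $0<\varrho<1$.

Let $\mathcal N_T$ consist of the $P\in\mathcal C_\kappa$ that have the same $F_c$ as $P_0$ and are within $1/\log T$ of it. By this we mean that $|\pi_P-\pi|$, and the supremum norm and Lipschitz constant of $M_P'-M'$ on $F_c(I)$, are at most $1/\log T$. Define
$$\mathcal R_T^{\rm on}=\inf\Big\{\sup_{\mathcal N_T}\mathrm{Reg}:\ \text{online rules with }\sup_{\mathcal N_T}\mathrm{FAR}\le\alpha\Big\},$$
and define $\mathcal R_T^{\rm off}$ likewise for offline rules. The rules may depend on $T$ and $\mathcal N_T$.

**Theorem 5.8** (Price of streaming). *In this setting, for $A$ large enough in terms of $P_0$ and as $T\to\infty$,*
$$\mathcal R_T^{\rm off}\sim\mathcal R(T),\qquad \mathcal R_T^{\rm on}\sim\mathcal R(\vartheta T),\qquad\vartheta=\int_0^1\omega(s)\,ds=\frac{\varrho(\varrho-1-\log\varrho)}{(1-\varrho)^2}<\frac12 .$$
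*The lower bounds hold even if regret is evaluated only at $P_0$.*

*Remark* 5.9. An observation that arrives when a fraction $s$ of the stream remains is worth $\omega(s)$ offline observations. Having fewer decisions left would by itself give the value $s$. It is smaller still because FAR is a ratio: a threshold error that is constant in time is charged at curvature $H_0$, while variation over time is charged at $H_1>H_0$.

*Remark* 5.10. The radius $1/\log T$ is far larger than any estimation error, and $P_0$ enters Algorithm 2 only through $h,\varrho,\mu$. The lower bounds apply in particular to every rule that is valid on all of $\mathcal C_\kappa$, with any amount of calibration data.

## 6. A Worked Example

We evaluate the constants at the target level and poisoning rate used by Hu et al. (2026), namely $\alpha=0.05$ and $\pi=0.8$. The numbers come from (5), not from simulation.

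Let $\phi(u)=0.8(u-\frac12)_+^2$, $\kappa=1$ and $b=2$. Then $u^*=0.75$, $D=0.4$, $H_0=1.6$, $H_1\approx3.004$ and $\vartheta\approx0.396$. The optimal power losses are asymptotically
$$7.72\,T^{-1/2}\ \text{offline},\qquad 12.26\,T^{-1/2}\ \text{online}.$$

One can give a convex $\phi$ any curvature $H_0>0$ at $u^*$ while keeping $u^*$ and $D$ fixed. This leaves $H_1-H_0=2D(1/u^*+D/(1-\alpha))$ unchanged. Hence every efficiency $\vartheta\in(0,\frac12)$ occurs.

## 7. Conclusion

Under Assumptions 5.1–5.3, the excess FAR can be removed at the optimal power cost $N^{-\nu}$. Streaming leaves this exponent unchanged, but in the setting of Theorem 5.8 it reduces the effective stream length by more than half. We have not determined the exact constant for an unknown horizon, or for a calibration set comparable in size to the stream.

## Impact Statement

These guarantees concern expected error on i.i.d. streams and do not cover adaptive attackers. Corollary 5.7(b) gives a further reason for caution: a filter that is optimal in expectation must fluctuate on individual runs by more than the usual estimation rate $N^{-\kappa/(2\kappa+1)}$.

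# A. Proofs

Section A.1 collects tools. Sections A.2 and A.3 prove the rate results. Sections A.4 and A.5 prove the two halves of Theorem 5.8. Constants $c,C$ may change from line to line. They depend only on the class parameters and, from Section A.3 on, on the reference instance.

## A.1. Useful Lemmas

We use two published inequalities.

- **DKW inequality** (Massart, 1990). The Kolmogorov distance $S$ between a law and its empirical version from $T$ i.i.d. draws satisfies $\Pr(S>s)\le2e^{-2Ts^2}$. Hence $\|S\|_j\le C_jT^{-1/2}$.
- **Rosenthal's inequality** (1970). For independent centered $X_i$ and $j\ge2$, $\mathbb E|\sum X_i|^j\le C_j[(\sum\mathbb EX_i^2)^{j/2}+\sum\mathbb E|X_i|^j]$.

On $F_c(I)$, the functions $M'$ and $\phi'$ are bounded and $\beta$-Hölder, and $M\ge A^{-2}$. Also $D\ge A^{-2}$ by (4). Write $M_*=M(u^*)$, $M_*'=M'(u^*)$ and
$$\zeta=\frac{1-\alpha}{M_*},\qquad\gamma=\frac{1-\alpha}{\pi D},\qquad B(u)=M(u)-M_*-M_*'(u-u^*).$$
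We have $\pi u^*=(1-\alpha)M_*$ and $D=((1-\alpha)M_*'-\pi)/M_*$. So for all real $x,y$,
$$\frac{(1-\alpha)x-y}{M_*}=D\Big(\frac y\pi-u^*\Big)+\zeta\Big[x-M_*-M_*'\Big(\frac y\pi-u^*\Big)\Big].\tag{6}$$

**Lemma A.1** (Perturbed crossing). *If $\tilde\Psi$ is close enough to $\Psi$ in $C^1(I)$, it has a zero $\tilde w$ with $|\tilde w-w^*|\le A\sup_I|\tilde\Psi-\Psi|$, and it satisfies (4) at $\tilde w$ with constant $2A$.*

*In particular, there is $c_1>0$ such that for $|q-\pi|\le c_1$, $\Psi_q$ has such a zero $w(q)$, with $|w(q)|\le R-\frac12$. The quantile $u(q)=F_c(w(q))$ satisfies*
$$\phi(u(q))=1-(1-\alpha)\pi/q,\qquad u(q)=u^*+\gamma(q-\pi)+O(|q-\pi|^p).\tag{7}$$

*Proof.* The zero exists by (4) and the intermediate value theorem. The secant slope $\int_0^1\tilde\Psi'(\tilde w+s(w-\tilde w))\,ds$ is uniformly close to $\int_0^1\Psi'(w^*+s(w-w^*))\,ds\le-1/A$, because $\Psi'$ is Hölder. The first identity in (7) restates $\Psi_q(w(q))=0$. Expanding both of its sides gives the second. ∎

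**Lemma A.2** (Root finding). *For $|q-\pi|\le c_1$, the quantile $\hat u(q)=F_c(\hat w(q))$ satisfies*
$$\mathbb E(\hat u(q)-u(q))^2\le C/m,\qquad|\mathbb E\hat u(q)-u(q)|\le Cm^{-p/2}.$$

*Proof.* Suppose a bounded nonnegative sequence satisfies $y_{i+1}\le(1-2/i)y_i+Ci^{-1-s}$ for large $i$, with $0<s\le1$. Then $y_i\le C'i^{-s}$ by induction, since $i^{-s}(1-1/i)\le(i+1)^{-s}$.

Let $z_i=x_i-w(q)$. Projection does not increase $|z_i|$, so Lemma A.1 gives $\mathbb Ez_{i+1}^2\le(1-4/i)\mathbb Ez_i^2+C/i^2$. Hence $\mathbb Ez_i^2\le C/i$.

Next, $\Psi_q(x_i)=-gz_i+O(|z_i|^p)$ with a constant $g\in[1/(2A),C]$. For large $i$, projection acts only when $|z_i|\ge1/4$, and it moves the iterate by at most $C/i$. Therefore
$$|\mathbb Ez_{i+1}|\le(1-2/i)|\mathbb Ez_i|+Ci^{-1}\mathbb E|z_i|^p,$$
which gives $|\mathbb Ez_i|\le Ci^{-p/2}$. A first-order expansion of $F_c$ finishes the proof. ∎

**Lemma A.3** (Storey's estimator). *For $1\le k\le m$,*
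$$0\le\mathbb E\hat\pi_{m,k}-\pi\le C(k/m)^\kappa,\qquad \mathbb E(\hat\pi_{m,k}-\pi)^2\le C/k+C(k/m)^{2\kappa}.$$

*Proof.* The variable $U=F_c(V_{(k)})$ is $\mathrm{Beta}(k,m+1-k)$. So $X=(m+1)U/k$ has mean 1, variance at most $1/k$, and $\mathbb EX^j\le j!$ for integers $j$. Given $V_{(k)}$, the estimator has mean $\pi X+X'$, where $0\le X'\le bXU^\kappa\le bX^{1+\kappa}(k/m)^\kappa$. Its conditional variance is at most $2(\pi X+X')/k$. Both claims follow. ∎

**Lemma A.4** (From thresholds to FAR). *Let $a_t=\mathbf 1\{W_t\le w_t\}$, where $w_t\in I$ is chosen before $W_t$ is seen. Put $u_t=F_c(w_t)$, $e_t=u_t-u^*$, $B_t=B(u_t)$ and $s^2=\mathbb E\overline{e^2}$. Up to errors $O(sT^{-1/2}+T^{-1})$,*
$$\mathrm{Reg}=-\mathbb E\bar e,\qquad\mathrm{FAR}-\alpha=\mathbb E\frac{M_*(D\bar e+\zeta\bar B)}{M_*+M_*'\bar e+\bar B}.\tag{8}$$

*Proof.* Let $X$ be the time average of $(a_t,\,a_t(1-\delta_t),\,1-\delta_t)$, and let $z=(\overline{M(u)},\pi\bar u,\pi)$. Then $X-z$ is an average of bounded martingale differences. We use only the consequences
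$$\mathbb E|X-z|^2=O(1/T),\qquad|\mathbb E(X-z)|=O(sT^{-1/2}).\tag{9}$$
FAP and realized power are bounded functions $g(X)$. They are smooth near $z$, whose coordinates are bounded away from zero. With $z^*=(M_*,\pi u^*,\pi)$,
$$g(X)=g(z)+\nabla g(z^*)\cdot(X-z)+O\big(\overline{|e|}\,|X-z|+|X-z|^2\big).$$
Take expectations, and apply (6) with $x=\overline{M(u)}$ and $y=\pi\bar u$. ∎

## A.2. Proof of Theorem 5.6(a)

In this proof $C$ does not depend on $\mu$. Let $m=m_t\ge1$ and $\eta=\hat\pi_{m,k}-\mu m^{-\nu}-\pi$. Lemma A.3 gives
$$\mathbb E\eta=-\mu m^{-\nu}+O(m^{-\nu}),\qquad \mathbb E|\eta|^p\le C(m^{-\nu}+\mu^pm^{-p\nu}).$$
The variable $\eta$ is independent of $\hat w(\cdot)$. On $\{|\eta|\le c_1\}$, apply Lemmas A.1 and A.2 conditionally. On the complement, $|e_t-\gamma\eta|+|e_t|^p\le C|\eta|^p$. Since $\nu<p/2$, we obtain
$$|\mathbb Ee_t+\gamma\mu m^{-\nu}|+\mathbb E|e_t|^p\le C(m^{-\nu}+\mu^pm^{-p\nu}).\tag{10}$$
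By Lemma A.4, $\mathrm{FAR}-\alpha=D\,\mathbb E\bar e+O(\mathbb E\overline{|e|^p}+1/T)$. As $D\gamma\ge1-\alpha$,
$$\mathrm{FAR}-\alpha\le\frac CT+\frac1T\sum_{t\ge3}\Big[(C-(1-\alpha)\mu)m_t^{-\nu}+C\mu^pm_t^{-p\nu}\Big].$$
Because $\nu<1$, the average of $m_t^{-\nu}$ has order $N^{-\nu}$, and that of $m_t^{-p\nu}$ is $o(N^{-\nu})$. A large fixed $\mu$ therefore makes the right side negative for large $N$. The regret bound follows from (8) and (10). ∎

## A.3. Lemmas and Proofs for the Rate Lower Bounds

**Reference instances exist.** Let $u_0=b^{-1/\kappa}<u^*<1$. Set $\phi=0$ on $[0,u_0]$ and, beyond $u_0$,
$$\phi'(u)=c\big[(u^*-u_0)^\beta+\operatorname{sgn}(u-u^*)|u-u^*|^\beta\big],$$
with $c$ chosen so that $\phi(u^*)=\alpha$. If $u^*$ is near 1, then $\phi(1)<1$. Put $\pi=1-\phi(1)$ and $M(u)=\pi u/(1-\phi(u))$.

This $M$ is a product of nonnegative, nondecreasing, convex functions, so condition 1 holds. Convexity gives $M(u)\le u$, which yields condition 2. The gap between $\phi$ and its tangent at $u^*$ is $c|u-u^*|^p/p$ on $[u_0,1]$, and it increases to the left of $u_0$. This is condition 3.

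Fix any reference instance $P_0$. Unless marked otherwise, expectations are under $P_0$. Let $U_t=F_c(W_t)$. The posterior benign probability $L(u)=\pi/M'(u)$ is nonincreasing. For an arbitrary rule, define
$$x=\bar a,\qquad y=\overline{aL(U)},\qquad\Phi=1-y/x,\qquad v=\min(y/\pi,1),\qquad\hat e=v-u^*,$$
with $\Phi=0$ if $x=0$. Then $\Phi$ is the conditional mean of FAP given everything the rule observes.

Let $S$ be the Kolmogorov distance for the sample $(U_t)$. For a monotone function with values in $[0,1]$, the empirical and true means differ by at most $S$. In particular,
$$0\le y/\pi-v\le CS\,\mathbf 1\{v=1\}\le C|\hat e|S.\tag{11}$$
Finally, let
$$\xi(s)=\overline{(sL(U)-1)_+}-\mathbb E(sL(U)-1)_+,\qquad \xi^*=\xi(M_*'/\pi).$$
Since $(sL-1)_+=\int_0^sL\mathbf 1\{s'L>1\}\,ds'$, we have $|\xi(s)-\xi(s')|\le|s-s'|S$ and $|\xi^*|\le CS$.

**Lemma A.5** (Stability). *For a suitable constant $C_1$, the bounded variable*
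$$\Gamma=\Phi-\alpha-D\hat e+\zeta\xi^*+C_1S^p$$
*satisfies*
$$\Gamma\ge\tfrac{c_0}2|\hat e|^p,\qquad\Gamma\ge\phi(v)-\alpha-D\hat e-C|\hat e|^\beta S.\tag{12}$$
*Moreover,*
$$\mathrm{Reg}=-\mathbb E\hat e+O(T^{-1}+T^{-1/2}\|\hat e\|_p).\tag{13}$$
*With $\rho=\max\{\mathrm{FAR}-\alpha,\mathrm{Reg},T^{-p/2}\}$, we have*
$$\mathrm{FAR}\ge\alpha-C\rho,\qquad\mathbb E\Gamma+\mathbb E|\hat e|^p+\mathbb E|\Phi-\alpha|^p\le C\rho.\tag{14}$$

*Proof.* **Step 1: Pathwise bound.** For every $s$, $sy-x\le\overline{(sL(U)-1)_+}$. At $s=M'(v)/\pi$, convexity gives $\mathbb E(sL(U)-1)_+=M'(v)v-M(v)$, with $s$ held fixed in the expectation. Hence $x\ge M(v)-\xi(s)$. We claim that
$$\Phi\ge\phi(v)-\zeta\xi^*-C(|\hat e|^\beta S+S^2).$$
This is immediate if $S$ exceeds a small constant. It is also immediate if $v\le u_0$, since then $\phi(v)=0$ and $|\hat e|\ge u^*-u_0$.

Otherwise, expand $y/(M(v)-\xi(s))$ to first order in $\xi(s)$. The claim follows from (11), from $\pi v/M(v)^2=\zeta+O(|\hat e|)$, and from $\xi(s)=\xi^*+O(|\hat e|^\beta S)$. Young's inequality gives $C|\hat e|^\beta S\le\frac{c_0}2|\hat e|^p+C'S^p$, and (12) follows.

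**Step 2: Power.** Let $y'=\overline{a(1-\delta)}$ and $\pi'=\overline{1-\delta}$, and let $v'$ be the realized power. Then $\pi v'=y'-v'(\pi'-\pi)$ and $\mathbb Ey'=\mathbb Ey$. Thus
$$\pi\,\mathbb Ev'=\mathbb Ey-\mathbb E[(v'-u^*)(\pi'-\pi)].$$
Also $|v'-u^*|\le|\hat e|+C(|y'-y|+|\pi'-\pi|+S)$ and $\mathbb E(y'-y)^2\le1/T$. Hölder's inequality and (11) give (13).

**Step 3: Moments.** By (12), (13) and $\mathbb E\xi^*=0$,
$$\mathbb E\Gamma=\mathrm{FAR}-\alpha+D\,\mathrm{Reg}+O\big(T^{-p/2}+T^{-1/2}(\mathbb E\Gamma)^{1/p}\big).$$
Young's inequality yields $0\le\mathbb E\Gamma\le2(\mathrm{FAR}-\alpha+D\,\mathrm{Reg})+CT^{-p/2}$. Since $|\Phi-\alpha|\le\Gamma+D|\hat e|+CS$ and $\Gamma$ is bounded, (14) follows. ∎

**The perturbed instances.** Let $K=b(1+\kappa)(1-\pi)/\pi$. For small $h$, put $\Delta=Kh^\kappa$ and $\chi(u)=\min\{(u/h)^\kappa,1\}$. Working on the $u$-scale of $P_0$, define $P_h$ in one of two ways, with $z_h$ a normalizing constant.

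- *Stream version.* Keep the benign law. Use the stream density $M'(1+\Delta\chi)/z_h$ and the proportion $\pi_h=\pi/z_h$.
- *Calibration version.* Keep the stream law. Use the benign density $(1+\Delta\chi)^{-1}/z_h$ and the proportion $\pi_h=\pi z_h$.

In both versions $\pi_h\le\pi$, and the posterior benign probability is $L/(1+\Delta\chi)$. Let $n$ be the size of the altered sample, $\ell$ the likelihood ratio of one of its observations, and $\Lambda$ that of the whole sample.

**Lemma A.6** (Change of measure). *For $A$ large and $h$ small, $P_0$ and $P_h$ belong to $\mathcal C_\kappa$. Suppose $h\to0$, $\rho\to0$, $nh\ge1$ and $n\Delta^2h\to0$. Then $\|\Lambda-1\|_j\le C_j\Delta\sqrt{nh}$ for each $j\ge2$, and*
$$\mathrm{FAR}_{P_h}-\alpha\ge(1-\alpha-o(1))\Delta+\mathbb E[\Lambda(\Phi-\alpha)].\tag{15}$$
*Consequently,*
$$\mathrm{FAR}_{P_h}-\alpha\ge\Delta\big(1-\alpha-o(1)-C\sqrt{nh}\,\|\Phi-\alpha\|_p\big)-C\rho.\tag{16}$$

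*Proof.* **Membership.** Since $f_c\le F_c$, the function $\chi\circ F_c$ is $\kappa$-Lipschitz. So Assumption 5.1 holds uniformly in small $h$.

At $P_0$, (4) holds for large $A$, because $\phi$ is nondecreasing and $D>0$. Lemma A.1 transfers it to $P_h$ after enlarging $A$. The function $\Psi$ stays negative to the right of $I$ because the posteriors are nonincreasing.

For $u\le u_0$, the malicious distribution function of $P_h$ is at most
$$\frac{\pi\Delta}{1-\pi}\int_0^u\chi\le bu^{1+\kappa},$$
while its benign distribution function is at least $u$. On $[u_0,1]$, Assumption 5.3 follows from uniform convergence and the strict inequality in condition 2.

**Likelihood ratio.** We have $|\ell-1|\le C\Delta$ on $[0,h]$ and $|\ell-1|\le C\Delta h$ elsewhere. Hence $|\mathbb E\log\ell|\le C\Delta^2h$, $\mathbb E|\log\ell|^j\le C_j\Delta^jh$ and $\mathbb E\ell^{2j}\le1+C_j\Delta^2h$. So $\|\Lambda\|_{2j}\le C_j$, and Rosenthal's inequality gives $\|\log\Lambda\|_{2j}\le C_j\Delta\sqrt{nh}$. Now apply Cauchy–Schwarz to $|\Lambda-1|\le(1+\Lambda)|\log\Lambda|$.

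**FAR.** Under $P_h$, the conditional mean of FAP exceeds $\Phi$ by at least
$$\frac{\Delta}{1+\Delta}\cdot\frac{\big(y-\overline{\mathbf 1\{U\le h\}}\big)_+}{x},$$
where $0/0=0$. The second factor lies in $[0,1]$. By (14) and $x\ge y\ge\pi v$, it tends to $1-\alpha$ in $P_0$-probability. It also does so under $P_h$, since $\|\Lambda-1\|_1\to0$. This proves (15). Hölder's inequality and (14) give (16). ∎

**Proof of Theorem 5.6(b) and Corollary 5.7.** Alter the smaller sample, so that $n=N$. Let $h_0=N^{-p/(2\kappa+p)}$. At $h=h_0$,
$$\Delta=KN^{-\nu},\qquad\sqrt{Nh}=N^{\nu/p},\qquad N\Delta^2h=K^2N^{-2\nu(1-1/p)}\to0.$$
If $\mathcal L_\kappa=o(N^{-\nu})$ along some sequence, then $\rho=o(N^{-\nu})$. Now (14) and (16) give an excess FAR of at least $(1-\alpha-o(1))KN^{-\nu}$ at $P_{h_0}$. This contradiction proves the theorem.

For part (a) of the corollary, use the reference instance built for $\kappa'$, which is also one for $\kappa$. Then $\rho=O(N^{-\nu(\kappa')})$. Take $h=h_0N^{\varepsilon'}$, with $\varepsilon'>0$ so small that $N\Delta^2h\to0$ and $\sqrt{Nh}\,\rho^{1/p}\to0$. By (14) and (16), the excess is at least $cN^{-\nu+\kappa\varepsilon'}$.

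For part (b), take $h=C_2h_0$ with $C_2$ a large constant. Then (16) forces $\|\Phi-\alpha\|_p\ge c(Nh)^{-1/2}$. Conditional Jensen's inequality transfers this bound to FAP. ∎

## A.4. Proof of the Lower Bounds in Theorem 5.8

Now $p=2$. Put $r=T^{-\kappa/(\kappa+1)}$, so that $1/T$ and $\sqrt{r/T}$ are $o(r)$. Differentiating $\phi$ twice shows that $H_1=\zeta M''(u^*)$.

Let $n_*=T$ for offline rules and $n_*=\vartheta T$ for online rules. With $d=\Delta(1-\chi)$, choose $h$ so that
$$\int_0^1d=\frac{\kappa\Delta h}{\kappa+1}=\frac{(1-\alpha)H_0}{\pi D^2n_*}.$$
Then $\Delta\asymp r$, $Th\asymp1/r$, and
$$\int d^2=\frac{2\kappa\Delta}{2\kappa+1}\int d,\qquad D\,\mathcal R(n_*)=\frac{(1-\alpha)(\kappa+1)}{2\kappa+1}\Delta.\tag{17}$$
Use the stream version of $P_h$. It lies in $\mathcal N_T$ for large $T$, since $|\pi_h-\pi|\le\Delta$ and on $F_c(I)$ it multiplies $M'$ by a constant $1+O(\Delta h)$.

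Let $Z_t=\ell(U_t)-1$, $J=\mathbb EZ_t^2$ and $\Sigma=\sum_tZ_t$. Then $J\sim\pi\int d^2$, so
$$\frac{D^2n_*J}{2H_0}\sim\frac{(1-\alpha)\kappa}{2\kappa+1}\Delta.\tag{18}$$
Rosenthal's inequality gives $\|\Sigma\|_4=O(\sqrt r)$. Also,
$$\mathbb E(\Lambda-1-\Sigma)^2=(1+J)^T-1-TJ=O(r^2).$$

**Step 1: Reduction.** Take rules with $\mathrm{FAR}\le\alpha$ at $P_0$ and at $P_h$. It suffices to consider subsequences on which $\mathrm{Reg}\le Cr$ at $P_0$. Then $\rho=O(r)$.

Insert $\Phi-\alpha=D\hat e+\Gamma-\zeta\xi^*-C_1S^2$ into (15). We have $\mathbb E\Lambda\xi^*=O(\sqrt{r/T})$ and $\mathbb E\Lambda S^2=O(1/T)$. Further,
$$|\mathbb E(\Lambda-1)\Gamma|\le\|\Lambda-1\|_4\|\Gamma\|_{4/3}=O(r^{5/4}).$$
Using (13), we get
$$D\,\mathrm{Reg}\ge(1-\alpha)\Delta+\mathbb E[\Gamma+D\Sigma\hat e]-o(r).$$
By (17) and (18), it remains to prove
$$\mathbb E[\Gamma+D\Sigma\hat e]\ge-\frac{D^2n_*J}{2H_0}-o(r).\tag{19}$$
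Let $\epsilon=r^{1/40}$. To *clip at $s$* means to project onto $[-s,s]$.

**Step 2: Offline rules.** Let $e'$ be $\hat e$ clipped at $\epsilon^4$. Uniformly in $v$,
$$\phi(v)-\alpha-D\hat e\ge(H_0/2-o(1))\,e'^2.$$
This follows from Taylor's theorem when $|\hat e|\le\epsilon^2$, and from condition 3 otherwise. Since $|\hat e-e'|\le\min(1,\hat e^2/\epsilon^4)$,
$$\mathbb E|\Sigma(\hat e-e')|\le\|\Sigma\|_4\,(Cr/\epsilon^4)^{3/4}=o(r).\tag{20}$$
Now (19) follows from (12) and the inequality $\frac12H_0e'^2+D\Sigma e'\ge-D^2\Sigma^2/(2H_0)$.

**Step 3: The cost of an online rule.** Given the past and its internal randomness, the rule accepts when $U_t$ lies in some set $\mathcal A_t$. Let $u_t$ be the Lebesgue measure of that set, $e_t=u_t-u^*$ and $B_t=B(u_t)$. The conditional mean of $a_tL(U_t)$ is $\pi u_t$. Hence $\|\hat e-\bar e\|_2=O(T^{-1/2})$.

With $s^*=M_*'/\pi$, define the bounded nonnegative variables
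$$G_t=(s^*L(U_t)-1)_+-a_t(s^*L(U_t)-1).$$
Their conditional means are
$$g_t=\int_{\mathcal A_t}M'-M_*-M_*'e_t\ \ge\ B_t\ \ge\ ce_t^2,$$
by convexity and $M''(u^*)>0$. Also $x=M_*+M_*'(y/\pi-u^*)+\bar G-\xi^*$. Since $(\Phi-\alpha)x=(1-\alpha)x-y$, equations (6) and (11) give
$$\Gamma=\zeta\bar G-(\Phi-\alpha)\frac{x-M_*}{M_*}+O(|\hat e|S+S^2).\tag{21}$$
The identity $(1-\alpha)(x-M_*)=y-\pi u^*+(\Phi-\alpha)x$ and (14) show that $\|x-M_*\|_2=O(\sqrt r)$. So (21) gives $\mathbb E\bar G=O(r)$. It follows that $\mathbb E\overline{e^2}=O(r)$ and $\mathbb E(\bar G-\bar g)^2=O(r/T)$.

Let $\mathcal E=\{\bar G+\Gamma+\overline{e^2}\le\epsilon^4\}$. Then $\Pr(\mathcal E^c)=O(r/\epsilon^4)$, and $|\hat e|\le C\epsilon^2$ on $\mathcal E$. In (21), substitute
$$\Phi-\alpha=D\hat e+O(\Gamma+S),\qquad x-M_*=M_*'\hat e+O(\bar G+S).$$
All resulting error terms have expectation $o(r)$ on $\mathcal E$. Since $\Gamma\ge0$ and $DM_*'/M_*=(H_1-H_0)/2$,
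$$\mathbb E\Gamma\ge\mathbb E\Big[\Big(\zeta\bar B-\frac{H_1-H_0}2\,\bar e^{\,2}\Big)\mathbf 1_{\mathcal E}\Big]-o(r).\tag{22}$$

**Step 4: Passing to a quadratic form.** Define
$$\mathcal Q(e)=H_0\overline{e^2}+(H_1-H_0)\big(\overline{e^2}-\bar e^{\,2}\big).$$
This form is positive definite. Clipping coordinates cannot increase it, because clipping increases neither the mean square nor the variance.

Let $e_t''$ and $e_t'$ be $e_t$ clipped at $\epsilon$ and at $\epsilon^4$, respectively. Taylor's theorem and convexity of $B$ give
$$\zeta B_t\ge(H_1/2-o(1))\,e_t''^2+c\epsilon|e_t-e_t''|.$$
On $\mathcal E$ we have $\bar e^{\,2}-(\overline{e''})^2\le2\epsilon^2\,\overline{|e-e''|}$, which the last term absorbs. The integrand in (22) is therefore at least $\frac12\mathcal Q(e'')-o(1)\overline{e^2}$ on $\mathcal E$.

Moreover, $\mathcal Q(e'')\ge\mathcal Q(e')$ and $\mathbb E[\mathcal Q(e')\mathbf 1_{\mathcal E^c}]=O(\epsilon^4r)$. Treating the linear term as in (20), we conclude that
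$$\mathbb E[\Gamma+D\Sigma\hat e]\ge\mathbb E\big[\tfrac12\mathcal Q(e')+D\Sigma\,\overline{e'}\big]-o(r).\tag{23}$$

**Step 5: Using the online constraint.** Let $c^{(i)}_t=\mathbb E[e_t'Z_i]/J$, and let $k_i$ be its average over $t$. Since $e_t'$ is fixed before $U_t$ arrives, $c^{(i)}_t=0$ for $t\le i$. In particular $k_T=0$.

The variables $Z_i/\sqrt J$ are orthonormal. Projecting each $e_t'$ onto their span gives
$$\mathbb E\mathcal Q(e')\ge J\sum_i\mathcal Q(c^{(i)}),\qquad \mathbb E[\Sigma\,\overline{e'}]=J\sum_ik_i.$$
For $i<T$, Cauchy–Schwarz on the last $T-i$ coordinates yields
$$\mathcal Q(c^{(i)})\ge\Big(\frac{H_1}{1-i/T}-H_1+H_0\Big)k_i^2=\frac{H_0k_i^2}{\omega(1-i/T)}.$$
Minimizing over each $k_i$ bounds the expectation on the right of (23) below by
$$-\frac{D^2J}{2H_0}\sum_{i<T}\omega(1-i/T)=-(1+o(1))\frac{D^2J\,\vartheta T}{2H_0}.$$
This proves (19). The closed form of $\vartheta$ follows by integration, and $\vartheta<1/2$ because $\omega(s)<s$ on $(0,1)$. ∎

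## A.5. Proof of the Upper Bounds in Theorem 5.8

Run Algorithm 2 with the $h$ of Section A.4, so that $\psi=d/\int d$. Take $\varrho=H_0/H_1$ and a margin $\mu=O(r)$ to be chosen. A subscript $P$ refers to the true instance, and unmarked constants refer to $P_0$. Expectations are now under $P$, and all estimates are uniform over $P\in\mathcal N_T$. By Lemma A.1, $u_P^*\to u^*$, $D_P\to D$ and $\gamma_P\to\gamma$.

**Step 1: The first stage is negligible.** By (10), the first $2m$ inputs contribute $O(m^{1-\nu}/T)=o(r)$ to both $\mathbb E\bar e$ and $\mathbb E\overline{e^2}$. As $T'/T\to1$, we may compute these averages over the remaining inputs.

**Step 2: Bias and variance.** Let $b_P=\mathbb EY_j-\pi_P\ge0$. Since $\psi$ is nonincreasing, integration by parts and Assumption 5.3 give
$$b_P\le(1-\pi_P)\,b(1+\kappa)\int\psi(u)u^\kappa du=(1+o(1))\frac{\pi\Delta}{2\kappa+1}.\tag{24}$$
The malicious mass of $[0,h]$ is $O(h^{1+\kappa})$, so $\operatorname{Var}Y_j\sim\pi\int\psi^2$.

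Let $\eta_j=q_j-\pi_P$. The pilot cancels in the time average, so $\mathbb E\bar\eta=b_P-\mu$. Define $\eta_j^\circ$ as the sum in (3) with $Y_i-\mathbb EY_i$ in place of $Y_i-\tilde\pi$. In the offline version, put $\eta_j^\circ=\bar Y-\mathbb E\bar Y$.

All coefficients in these sums are $O(1/T)$. Lemma A.3 gives $\mathbb E(\tilde\pi-\pi_P)^2=O(m^{-2\kappa/(2\kappa+1)})=o(r)$. Together with Rosenthal's inequality, this yields
$$\|\eta_j^\circ\|_4=O(\sqrt r),\qquad\|\eta_j-\eta_j^\circ\|_2=o(\sqrt r).\tag{25}$$
The online coefficients attain equality in the Cauchy–Schwarz step of Section A.4. Thus $\mathbb E\mathcal Q(\eta^\circ)$ equals $H_0\operatorname{Var}(Y_j)/\Omega$ online and $H_0\operatorname{Var}(Y_j)/T'$ offline. In both cases the denominator is asymptotic to $n_*$. By (17),
$$\frac{\gamma^2}2\,\mathbb E\mathcal Q(\eta^\circ)\sim\frac{(1-\alpha)\kappa}{2\kappa+1}\Delta.\tag{26}$$
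Let $\sigma^2=O(r)$ be the value of $\mathbb E\overline{(\eta^\circ)^2}$ at $P_0$. At $P$ this expectation is $\sigma^2+o(r)$.

**Step 3: The thresholds.** By the definition of $\mathcal N_T$,
$$B_P(u_P^*+e)=(M''(u^*)/2+o(1))e^2\qquad(e\to0,\ T\to\infty).$$
Inverting the first identity in (7) to second order therefore gives
$$u_P(\pi_P+\eta)=u_P^*+\gamma_P\eta+(\gamma_2+o(1))\eta^2,\qquad \gamma_2=-\frac1D\Big(\frac{1-\alpha}{\pi^2}+\frac{H_0\gamma^2}2\Big).$$
By (25), $\mathbb E[\eta_j^2\mathbf 1\{|\eta_j|>r^{1/4}\}]=o(r)$. Each $q_j$ is independent of $\hat w(\cdot)$, and the errors in Lemma A.2 are $O(1/m)=o(r)$. Hence
$$\mathbb E\bar e=\gamma(b_P-\mu)+\gamma_2\sigma^2+o(r),\qquad\|e_j-\gamma\eta_j^\circ\|_2=o(\sqrt r).\tag{27}$$
In particular, $\mathbb E[e_j^2\mathbf 1\{|e_j|>r^{1/4}\}]$ and $\mathbb E|e_j|^3$ are $o(r)$.

**Step 4: FAR and power.** Lemma A.4 applies directly to the online rule. For the offline rule we must check (9) on the second stage.

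That stage uses a single threshold, at some quantile $\hat u$. The second-moment bound follows from the DKW inequality, applied to the scores $U_j$ and again with malicious scores replaced by 2.

For the mean, note that the deviation $X-z$ is centered at the fixed threshold $u_P^*$. Both $u_P^*$ and $\hat u$ exceed $h$, and $\hat u$ depends on the second stage only through $(\min(U_j,h))_j$. Condition on these values, the first stage and the simulated samples. The inputs above $h$ are then i.i.d. from the conditional law. So moving the threshold from $u_P^*$ to $\hat u$ changes the conditional mean of $X-z$ by
$$O\big(|\hat u-u_P^*|\cdot|\overline{\mathbf 1\{U\le h\}}-M_P(h)|\big).$$
Cauchy–Schwarz now gives (9).

For either rule, expanding (8) to second order and using (26) and (27) yields
$$\mathrm{Reg}=-\mathbb E\bar e+o(r),$$
$$\mathrm{FAR}-\alpha=D\,\mathbb E\bar e+\tfrac12\mathbb E\mathcal Q(e)+o(r)=D\,\mathbb E\bar e+\frac{(1-\alpha)\kappa}{2\kappa+1}\Delta+o(r).$$

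**Step 5: The margin.** Fix $\varepsilon>0$ and choose $\mu$ so that $\gamma\mu-\gamma_2\sigma^2=(1+\varepsilon)\mathcal R(n_*)$. Then
$$\mathbb E\bar e=\gamma b_P-(1+\varepsilon)\mathcal R(n_*)+o(r).$$
Since $b_P\ge0$, we have $\mathrm{Reg}\le(1+\varepsilon)\mathcal R(n_*)+o(r)$. By (17), (24) and $D\gamma\pi=1-\alpha$,
$$\mathrm{FAR}-\alpha\le-\varepsilon D\,\mathcal R(n_*)+o(r)<0$$
for large $T$, throughout $\mathcal N_T$. Letting $\varepsilon\downarrow0$ matches the lower bounds of Section A.4. ∎
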